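# The Cost of a Topic Model in Sufficient Dimensionality Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

A co-occurrence table can be compressed by factoring the table itself, as topic models do, or by factoring its logarithm, as Sufficient Dimensionality Reduction (SDR) does. We determine how many SDR features are needed to match a model with $k$ topics. For every fixed tolerance $0<\varepsilon<1$, the number of features that brings SDR within $\varepsilon$ nats of the best $k$-topic fit, on every finite table, is $\exp(\Theta(k^{1/4}))$. The upper bound does not depend on the size of the table or on its smallest entry. The lower bound holds for globally optimal features, on tables that lie within an arbitrarily small fixed divergence of a $k$-topic model. A second construction gives a more severe failure at a smaller exponent. For each fixed $0<\beta<1$ there are tables with $\beta\log k+o(1)$ nats of mutual information on which $k$ topics lose $o(1)$ nats, while $\exp(k^{(1-\beta)/8-o(1)})$ features capture only $o(1)$ nats.

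**Keywords:** Feature Extraction, Mutual Information, Topic Models, Association Models, Polynomial Approximation.

## 1. Introduction

A common task in statistics and machine learning is to describe a large joint distribution $p(x,y)$ by a few numbers for each $x$ and each $y$. One approach approximates $p$ by a mixture of $k$ product distributions, called topics (Lee and Seung, 1999, Hofmann, 2001). Another approximates $\log p$ by a matrix of low rank, as in association models (Goodman, 1985).

Globerson and Tishby (2003) derived the second approach from an information theoretic principle. Their method, SDR, looks for the $d$ functions of $X$ whose expected values are most informative about $Y$. They observed that the linear models resemble a first order expansion of the exponential one. They also found that SDR outperformed linear indexing in document retrieval, and suggested that it may often describe non-negative data better than mixtures do. They did not claim a guarantee, and noted that the outcome depends on the application.

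Here we find the best guarantee of this kind. If $k$ topics fit a table to some accuracy, then $\exp(O(k^{1/4}))$ features fit it to within any fixed tolerance of that accuracy. For tolerances below one nat, the order $k^{1/4}$ in the exponent cannot be improved. We also construct tables on which topics capture almost all of the information, while exponentially many features (in a smaller power of $k$) capture almost none.

Earlier comparisons of the two families address different questions. Johndrow et al. (2017) bound the number of mixture components needed to represent a sparse log-linear model. Yang et al. (2018) use the high rank of the logarithm of a mixture to escape the "softmax bottleneck", but exact rank does not determine the loss in likelihood. Gulati et al. (2026) report that bilinear estimators of mutual information need inflated dimensions on mixture data. In the positive direction, the logarithm of a topic model is close to a matrix of low rank when the table is close to independence (Freyaldenhoven, 2026). Udell and Townsend (2019) give entrywise low rank approximations of latent variable models under bounds on derivatives, which the logarithm violates near zero. We know of no earlier superpolynomial lower bound, or upper bound subexponential in $k$, for the problem studied here.

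Our tools come from communication complexity. The upper bound combines the square root saving in polynomial approximation (Nisan and Szegedy, 1994) with random projection of a matrix of small factorization norm (Lee and Shraibman, 2009). The lower bounds follow the spectral method of Razborov (2003) and Sherstov (2011), with interpolation nodes at the squares as in Špalek (2008). The exponent $1/4$ also appears in the quantum complexity of set disjointness under product distributions (Bottesch et al., 2015). The additional work here is to handle arbitrary real mixtures at every entry, to allow unbounded log-likelihoods, and to make the interpolation cheap in mutual information.

Section 2 formulates the problem and states the results. Section 3 proves the upper bound. Section 4 describes pairs of tables that few features cannot tell apart, and Section 5 derives the lower bounds from them. We end with a discussion of other linear methods and of the questions that remain.

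## 2. Problem Formulation

An informal example shows where the two methods differ. Two players each roll $s$ dice with $hs$ faces, where $h$ and $s$ are large. One position is chosen at random, and the second player's die there is turned to agree with the first player's. Given that position and its face, the two lists of outcomes are independent. The table is therefore a mixture of $hs^2$ topics, and its information is about $\log h$.

Suppose we measure the indicator of every face of every die. These measurements show that there is one planted agreement *on average*. They are equally consistent with a Poisson number of planted agreements, which carries only about $\log h-1$ nats. Products of indicators would expose the difference. We will see, however, that a small perturbation of the table hides it from all products of up to order $\sqrt s$ indicators.

Now let $p$ be a distribution on a finite set $X\times Y$, with mutual information $I[p]$. Logarithms are natural, and $\langle\cdot\rangle_p$ denotes expectation under $p$. Let $P_d$ be the class of distributions

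$$\tilde p(x,y)=\exp\big(\vec\phi(x)\cdot\vec\psi(y)+A(x)+B(y)\big),\qquad \vec\phi(x),\vec\psi(y)\in\mathbb R^d,$$

and let $\mathcal M_k$ be the class of topic models

$$m(x,y)=\sum_{z=1}^k m(z)\,m(x|z)\,m(y|z).$$

The losses of the two methods are

$$\Delta^{\exp}_d[p]=\inf_{\tilde p\in P_d}D_{KL}[p|\tilde p],\qquad \Delta^{\rm lin}_k[p]=\inf_{m\in\mathcal M_k}D_{KL}[p|m].$$

By Section 3 of Globerson and Tishby (2003), the supremum of the information in a measurement of $d$ features is

$$I_d[p]=I[p]-\Delta_d^{\exp}[p]=\sup_{\tilde p\in P_d}\Big\langle\log\frac{\tilde p(x,y)}{p(x)p(y)}\Big\rangle_p. \tag{1}$$

We use only this expression for $I_d$.

Define $d(k,\varepsilon)$ as the least $d$ such that

$$\Delta_d^{\exp}[p]\le\Delta_k^{\rm lin}[p]+\varepsilon\quad\text{for every finite table }p,\text{ of any size.}$$

**Theorem 1** *For every fixed $0<\varepsilon<1$, as $k\to\infty$,*

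$$d(k,\varepsilon)=\exp\big(\Theta(k^{1/4})\big).$$

*Moreover, for every $0<\eta<1$ there is $c>0$ such that, for all large $k$, some table $p$ satisfies*

$$\Delta_k^{\rm lin}[p]\le\eta\qquad\text{and}\qquad\Delta^{\exp}_d[p]\ge1-\eta\quad\text{for all }d\le\exp(ck^{1/4}).$$

**Theorem 2** *For every fixed $0<\beta<1$ there is $c>0$ such that, for all large $k$, some table $p$ satisfies*

$$I[p]=\beta\log k+O(1/\log k),\qquad \Delta_k^{\rm lin}[p]=O(1/\log k),$$

*and*

$$I_d[p]=O(1/\log k)\quad\text{for all }d\le\exp\big(c\,k^{(1-\beta)/8}/\log k\big).$$

The tables in both theorems are strictly positive and have uniform marginals. Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

## 3. Dominating a Topic Model

For the upper bound we construct, for each topic model $m$, a distribution $\tilde p\in P_d$ with $\tilde p\ge e^{-\varepsilon}m$ at every entry. This one distribution then competes with $m$ on all data tables.

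### 3.1 Truncation and Approximation

For a matrix $W$, let $\gamma(W)$ be the infimum of $\max_x|a(x)|\cdot\max_y|b(y)|$ over all representations $W(x,y)=a(x)\cdot b(y)$ in a Hilbert space. This is the usual factorization norm. It bounds the absolute value of every entry and equals one on the all-ones matrix. Tensor products show that it is submultiplicative under entrywise multiplication.

The likelihood ratio of a topic model can be as large as $k$. The following observation reduces the relevant range to order $\sqrt k$, by truncating each topic separately.

**Proposition 3** *For positive functions $a_z(x)$ and $b_z(y)$,*

$$\gamma\Big(\sum_z\min\{1,a_z(x)b_z(y)\}\Big)\le\Big(\max_x\sum_z a_z(x)\Big)^{1/2}\Big(\max_y\sum_z b_z(y)\Big)^{1/2}.$$

**Proof:** For $a,b>0$,

$$\min\{1,ab\}=\int_0^\infty \mathbf 1[t<a]\cdot b\,\mathbf 1[t<1/b]\,dt.$$

The two factors have squared $L^2$ norms $a$ and $b$. Take the direct sum over $z$. ∎

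A second square root comes from polynomial approximation. Let

$$g(t)=\log\min\{\max\{t,1\},2\}.$$

**Proposition 4** *Let $W$ have non-negative entries and $\gamma(W)\le\Lambda$, where $\Lambda\ge2$. For $0<\eta\le1$ there is a polynomial $P$ such that, entrywise,*

$$|P(W/\Lambda)-g(W)|\le\eta,\qquad\text{and}\qquad\gamma\big(P(W/\Lambda)\big)\le\exp(C\sqrt\Lambda/\eta).$$

**Proof:** The function $g$ is 1-Lipschitz and is constant beyond 2. Hence the even periodic function $\theta\mapsto g(\Lambda\sin^2(\theta/2))$ is $\sqrt{2\Lambda}$-Lipschitz. Jackson's theorem (see Rivlin, 1969) approximates an $L$-Lipschitz $2\pi$-periodic function to within $CL/K$ by a trigonometric polynomial of degree $K$. Taking its even part, we obtain a polynomial $P$ of degree $K\le C\sqrt\Lambda/\eta$ with $|P(t)-g(\Lambda t)|\le\eta$ on $[0,1]$.

Since $|P|\le2$ there, its coefficients in the Chebyshev basis $T_j(2t-1)$ are at most 4 in absolute value. By the three-term recurrence, the monomial coefficients of $T_j(2t-1)$ have absolute sum at most $7^j$. Those of $P$ thus have absolute sum at most $4(K+1)7^K$. Every entrywise power of $W/\Lambda$ has norm at most one, which gives the claim. ∎

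### 3.2 Construction of the Features

**Proposition 5** *For every $m\in\mathcal M_k$ and $0<\varepsilon\le1$ there is $\tilde p\in P_d$ with $\tilde p\ge e^{-\varepsilon}m$ entrywise and*

$$\log d\le C\varepsilon^{-5/4}k^{1/4}.$$

**Proof:** We first normalize the topics. Split topic $z$ into $\lceil k\,m(z)\rceil$ equal copies. There are now at most $2k$ topics, each of weight at most $1/k$. Choose strictly positive distributions $\mu,\nu$ with

$$\mu(x)\ge\frac1{3k}\sum_z m(x|z),\qquad \nu(y)\ge\frac1{3k}\sum_z m(y|z),$$

and put

$$u_z(x)=\frac{m(x|z)}{3k\mu(x)},\qquad v_z(y)=\frac{m(z)m(y|z)}{3\nu(y)}.$$

Then $\sum_z u_z\le1$, $\sum_z v_z\le1$, and $m/(\mu\nu)=9k\sum_z u_zv_z$.

Round each $u_z$ and $v_z$ up to a positive multiple of $\varepsilon/(18k)$, keeping the same notation. Both sums are now at most 2. Each of the vectors $u(x)$, $v(y)$ takes at most $n_0=(36k/\varepsilon)^{2k}$ values. The rounded matrix $R=9k\sum_z u_zv_z$ satisfies

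$$\frac m{\mu\nu}\le R\le\frac m{\mu\nu}+2\varepsilon,\qquad R\le36k.$$

Thus $F=\log(\varepsilon+R)$ has the properties

$$\mu\nu e^F\ge m,\qquad \langle e^F\rangle_{\mu\nu}\le1+3\varepsilon. \tag{2}$$

We next approximate $F$ one scale at a time. Let $\lambda_i=2^i\varepsilon$, for all $i\ge0$ with $\lambda_i\le37k$. Telescoping gives

$$F=\log\varepsilon+\sum_i g\big((\varepsilon+R)/\lambda_i\big).$$

Define

$$W_i=\frac{\varepsilon}{\lambda_i}+2\sum_z\min\Big\{1,\frac{9k\,u_zv_z}{2\lambda_i}\Big\}.$$

At an entry where no term is truncated, $W_i=(\varepsilon+R)/\lambda_i$. At any other entry both quantities are at least 2, and $g$ is constant in that range. Consequently,

$$F=\log\varepsilon+\sum_i g(W_i). \tag{3}$$

Proposition 3 gives

$$\gamma(W_i)\le1+2\sqrt{18k/\lambda_i}\le\Lambda_i,\qquad\text{where }\Lambda_i=15\sqrt{k/\lambda_i}\ge2.$$

Apply Proposition 4 to $W_i$ with $\eta_i=\varepsilon2^{-i/8}$. The errors sum to at most $13\varepsilon$, and $\sqrt{\Lambda_i}/\eta_i\le4\varepsilon^{-5/4}k^{1/4}$ for every $i$. There are $O(\log(2k/\varepsilon))$ scales. Hence $F-\log\varepsilon$ is within $13\varepsilon$ of a matrix whose norm is at most

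$$\Gamma=\exp(C\varepsilon^{-5/4}k^{1/4}).$$

This matrix has at most $n_0$ distinct rows and $n_0$ distinct columns.

Finally we reduce the dimension. By the lemma of Johnson and Lindenstrauss (1984), the at most $2n_0$ vectors in a factorization of this matrix can be mapped to $\mathbb R^d$, with $d\le C\Gamma^2\varepsilon^{-2}\log(2n_0)$, so that each entry changes by at most $\varepsilon$. We obtain

$$L=\log\varepsilon+\vec\phi(x)\cdot\vec\psi(y),\qquad |L-F|\le14\varepsilon.$$

Let $\tilde p=\mu\nu e^L/Z$ be the resulting distribution in $P_d$. By Equation 2, $Z\le e^{17\varepsilon}$, and so $\tilde p\ge e^{-31\varepsilon}m$. Replacing $\varepsilon$ by $\varepsilon/31$ completes the proof. ∎

For every table $p$ we now have $D_{KL}[p|\tilde p]\le D_{KL}[p|m]+\varepsilon$. This proves the upper bound in Theorem 1.

## 4. Tables that Features Cannot Tell Apart

SDR credits a measurement only with the information of the least informative table consistent with it. For a lower bound it is therefore natural to look for one table $q$, of low information, that nearly agrees with $p$ on all small sets of features.

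In this section all tables are $n\times n$ with uniform marginals, and $Q_0$ is the uniform table. For an $n\times n$ matrix $E$, we write $\|E\|$ for the operator norm of $nE$.

### 4.1 A Spectral Criterion

The features may be unbounded, so a small value of $\|p-q\|$ does not immediately control the likelihood. We deal with this by removing a few rows and columns.

**Proposition 6** *Let $n\ge2$, $p\ge\theta Q_0$ with $\theta>0$, and $\|p-q\|\le\sigma$ with $0<\sigma<1$. If $d+2\le\sigma^{-1/4}$, then*

$$I_d[p]\le I[q]+C\sigma^{1/8}\theta^{-1}\log n.$$

**Proof:** Take $\tilde p\in P_d$ and put $L=\log(\tilde p/Q_0)$. This matrix has rank at most $\rho=d+2$, its entries are at most $2\log n$, and $\langle e^L\rangle_{Q_0}=1$. By Equation 1 we must bound $\langle L\rangle_p$, which we may assume is non-negative. Then $\langle|L|\rangle_p\le4\log n$, and hence

$$\langle|L|\rangle_{Q_0}\le H,\qquad\text{where }H=4\theta^{-1}\log n.$$

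Auerbach's lemma states that a finite dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one (see Wojtaszczyk, 1991). Apply it to the row space of $L$, with the mean absolute value as the norm. Let $a(x)$ be the norm of row $x$, and let $b(y)$ be the sum of the absolute values of the basis vectors at $y$. Then

$$|L(x,y)|\le a(x)b(y),\qquad \langle a\rangle\le H,\qquad\langle b\rangle\le\rho.$$

Put $\zeta=\sigma^{1/4}$. Form $L'$ by setting to zero the rows with $a>H/\zeta$ and the columns with $b>\rho/\zeta$. Its rank is at most $\rho$, and $|L'|\le H\rho/\zeta^2$. By Markov's inequality, the altered entries have probability at most $2\zeta$ under any table with uniform marginals. Therefore

$$\langle L\rangle_p\le\langle L'\rangle_p+4\zeta\log n,\qquad\langle e^{L'}\rangle_{Q_0}\le1+2\zeta.$$

The variational inequality for the KL-divergence gives

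$$\langle L'\rangle_q\le D_{KL}[q|Q_0]+\log\langle e^{L'}\rangle_{Q_0}\le I[q]+2\zeta.$$

The trace norm of $L'$ is at most $n\sqrt\rho\,\max|L'|$, so

$$|\langle L'\rangle_p-\langle L'\rangle_q|\le\sigma\rho^{3/2}H/\zeta^2\le\sigma^{1/8}H.$$

Adding these estimates proves the claim. ∎

### 4.2 Planted Agreements

We use two versions of the dice example, indexed by $r\in\{1,2\}$. In both, $X$ is uniform on $\mathbb Z_M^s$, so that $n=M^s$. To draw from the table $Q_t$, choose a uniformly random set $S$ of $t$ positions. The coordinates of $Y$ outside $S$ are independent and uniform. For $i\in S$:

- if $r=1$, set $Y_i=X_i$;
- if $r=2$, set $Y_i=X_i+U$, with a single independent uniform shift $U\in\mathbb Z_M$.

The next proposition imitates a few planted agreements by a signed combination of tables with many. Fix integers $J,D\ge2$ with $JD^2\le s/2$. Let

$$T=\{2,3\}\cup\{1,4,9,\ldots,D^2\},\qquad \ell_\tau(t)=\prod_{\tau'\in T\setminus\{\tau\}}\frac{J\tau'-t}{J\tau'-J\tau}\quad(\tau\in T).$$

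These are the Lagrange polynomials for the nodes $J\tau$.

**Proposition 7** *For every integer $0\le t\le J$ and every $\tau\in T$,*

$$|\ell_\tau(t)|\le\frac C{\tau^2},\qquad|\ell_\tau(t)-\ell_\tau(0)|\le\frac{Ct}{J\tau^2}. \tag{4}$$

*Moreover, in both versions,*

$$\Big\|Q_t-Q_0-\sum_{\tau\in T}\frac{\binom tr}{\binom{J\tau}r}\,\ell_\tau(t)\,(Q_{J\tau}-Q_0)\Big\|\le C2^{-D}. \tag{5}$$

**Proof:** For $\tau=i^2$, the other square nodes contribute to $|\ell_\tau(0)|$ the factor

$$\prod_{1\le l\le D,\ l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2\,(D!)^2}{(D-i)!\,(D+i)!}\le2.$$

The nodes 2 and 3 contribute $6/|(\tau-2)(\tau-3)|\le C/\tau^2$. For $\tau\in\{2,3\}$, the value $|\ell_\tau(0)|$ is bounded because $\prod_l l^2/|l^2-\tau|$ converges. Now

$$\ell_\tau(t)=\ell_\tau(0)\prod_{\tau'\ne\tau}\Big(1-\frac t{J\tau'}\Big).$$

Each factor lies in $[0,1]$, and $\sum_{\tau'}1/\tau'<3$. This proves Equation 4.

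Under $Q_t$, the difference $Y-X$ is independent of $X$. The matrices $nQ_t$ are therefore all diagonalized by the characters $\chi\in\mathbb Z_M^s$. The trivial character contributes zero to Equation 5. If $\chi$ has $u\ge1$ non-zero coordinates, its eigenvalue is the probability that $S$ contains them all,

$$\binom tu\Big/\binom su,$$

except that for $r=2$ the eigenvalue is zero unless $\sum_i\chi_i=0$. In either version, only characters with $u\ge r$ contribute.

For $r\le u\le D$, the polynomial $\binom tu$ is $\binom tr$ times a polynomial of degree $u-r$. Lagrange interpolation of the latter is exact, so the eigenvalue of the matrix in Equation 5 vanishes. For $u>D$, each table involved has at most $s/2$ planted positions, and thus has eigenvalue at most $2^{-u}$. By Equation 4, the coefficients of these tables have bounded absolute sum. ∎

## 5. The Lower Bounds

### 5.1 A Common Construction

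Let $h\ge3$ be an integer, and take $M=h\binom sr$.

The table $Q_r$ is a topic model. For $r=1$ the topic is a position $i$ together with the value $x_i$. For $r=2$ it is a pair $i<j$ together with the value $x_i-x_j$. Given the topic, $X$ and $Y$ are independent and uniform on the strings consistent with it. Hence

$$m=(1-1/h)\,Q_r+Q_0/h$$

is a model with $h\binom sr^2+1$ topics.

Let $N(x,y)$ be the number of topics of $Q_r$ consistent with both $x$ and $y$. Then $Q_r/Q_0=hN$. Under $Q_r$ we have $N\ge1$. Each unplanted position or pair gives a common topic with probability $1/M$, so $\langle N\rangle_{Q_r}\le1+1/h$. By Jensen's inequality, $I[Q_r]\le\log(h+1)$.

In each application we will find a mixture $q_*$ of the tables $Q_t$, and real weights $w_\tau$, such that

$$\Big\|Q_r-q_*-\sum_\tau w_\tau(Q_{J\tau}-Q_0)\Big\|\le C2^{-D},\qquad\sum_\tau|w_\tau|\le\frac C{J^2}. \tag{6}$$

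The information cost of these weights is

$$\kappa=\sum_\tau|w_\tau|\,I[Q_{J\tau}].$$

**Proposition 8** *Assume Equation 6, with $D$ larger than an absolute constant, and let $k\ge h\binom sr^2+1$. Put $\xi=\kappa+C(h^{-1}+J^{-2}\log h)$. There is a strictly positive table $p$ with uniform marginals such that*

$$|I[p]-\log h|\le\xi,\qquad\Delta_k^{\rm lin}[p]\le\xi,$$

*and, for all $d\le2^{D/5}$,*

$$I_d[p]\le I[q_*]+\kappa+CJ^22^{-D/8}\log n.$$

**Proof:** Write $w_\tau=w_\tau^+-w_\tau^-$ for the positive and negative parts, and let $\omega=J^{-2}+\sum_\tau|w_\tau|$. Define two distributions by

$$(1+\omega)\,p=Q_r+J^{-2}Q_0+\sum_\tau\big(w_\tau^-Q_{J\tau}+w_\tau^+Q_0\big),$$

$$(1+\omega)\,q=q_*+J^{-2}Q_0+\sum_\tau\big(w_\tau^+Q_{J\tau}+w_\tau^-Q_0\big).$$

On tables with uniform marginals, information equals the divergence from $Q_0$ and is convex. Thus

$$I[p]\le\log(h+1)+\kappa,\qquad I[q]\le I[q_*]+\kappa.$$

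Also $\|p-q\|\le C2^{-D}$ and $p\ge Q_0/(CJ^2)$. Proposition 6 now gives the bound on $I_d[p]$.

The ratio $m/Q_0$ is at least $h-1$ on the support of $Q_r$, and at least $1/h$ everywhere. It follows that

$$I[p]-D_{KL}[p|m]=\Big\langle\log\frac m{Q_0}\Big\rangle_p\ge\log(h-1)-2\omega\log h.$$

Together with the upper bound on $I[p]$ and $D_{KL}[p|m]\ge0$, this proves the other two claims. ∎

### 5.2 Losing One Nat

For $r=1$ we replace the single planted agreement by a random number of agreements with mean one. Keeping the mean fixed is what makes the information cost small.

**Proof of Theorem 1:** Only the lower bound remains. Fix a large $h$, let $k\to\infty$, and choose

$$r=1,\qquad J=h,\qquad s=\Big\lfloor\sqrt{(k-1)/h}\Big\rfloor,\qquad D=\Big\lfloor\sqrt{s/(2h)}\Big\rfloor.$$

Let $V$ be binomial with $h$ trials and success probability $1/h$. Put

$$q_*=\mathbb E\,Q_V,\qquad w_\tau=\frac{\ell_\tau(1)-\mathbb E[V\ell_\tau(V)]}{h\tau}.$$

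Apply Equation 5 at $t=1$ and at $t=V\le J$, average over $V$, and subtract. This gives the first part of Equation 6. Since $\mathbb EV=1$, the numerator of $w_\tau$ equals

$$\big(\ell_\tau(1)-\ell_\tau(0)\big)-\mathbb E\big[V\big(\ell_\tau(V)-\ell_\tau(0)\big)\big].$$

Equation 4 and $\mathbb EV^2\le2$ give $|w_\tau|\le C/(h^2\tau^3)$, which implies the second part.

In this version $N$ counts the positions where $x$ and $y$ agree, and

$$\frac{Q_t}{Q_0}=\binom Nt\frac{M^t}{\binom st},\qquad\langle N\rangle_{Q_t}\le t+\frac1h. \tag{7}$$

For $t\ge1$, the bounds $\binom Nt\le2^N$ and $\binom st\ge(s/t)^t$ yield $I[Q_t]\le t\log(ht)+t+1$. Hence

$$\kappa\le C\sum_\tau\frac{\log(h^2\tau)}{h\tau^2}\le\frac{C\log h}{h}.$$

We next bound $I[q_*]$. For $0\le t\le h$ and large $s$,

$$\Pr(V=t)\,\frac{M^t}{\binom st}\le\Big(1-\frac1h\Big)^{h-t}\Big(\frac{hs}{s-h}\Big)^t\le e^{-1}(h+2)^t.$$

Equation 7 and the binomial theorem give $q_*/Q_0\le e^{-1}(h+3)^N$. Therefore

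$$I[q_*]\le\Big(1+\frac1h\Big)\log(h+3)-1\le\log h-1+\frac{C\log h}h.$$

Here $D$ is of order $k^{1/4}$ and $\log n\le k\log k$, so the last error term in Proposition 8 tends to zero. For all $d\le2^{D/5}$ we obtain

$$\Delta_k^{\rm lin}[p]\le\frac{C\log h}h,\qquad \Delta_d^{\exp}[p]=I[p]-I_d[p]\ge1-\frac{C\log h}h-o(1).$$

Choosing $h$ large in terms of $\eta$ proves the second assertion of the theorem. Taking $\eta<(1-\varepsilon)/2$ then gives the lower bound on $d(k,\varepsilon)$. ∎

### 5.3 Losing Almost All the Information

For $r=2$, planting $t$ positions produces $\binom t2$ common topics, at an information cost only linear in $t$. Rare large plantings can then imitate the whole topic model.

**Proof of Theorem 2:** Choose

$$r=2,\quad h=\lceil k^\beta\rceil,\quad s=\big\lfloor(k/h)^{1/4}\big\rfloor,\quad J=\lceil\log^2k\rceil,\quad D=\Big\lfloor\sqrt{s/(2J)}\Big\rfloor.$$

For large $k$ we have $h\binom s2^2+1\le k$ and $M\le k$. Put

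$$q_*=Q_0,\qquad w_\tau=\ell_\tau(2)\Big/\binom{J\tau}2.$$

Proposition 7 at $t=2$ gives Equation 6, with $|w_\tau|\le C/(J^2\tau^4)$. Since $Q_t/Q_0\le M^t$, we have $I[Q_t]\le t\log k$, and so

$$\kappa\le\frac{C\log k}{J}\sum_\tau\tau^{-3}=O(1/\log k).$$

The quantity $\xi$ in Proposition 8 is therefore $O(1/\log k)$. Also $I[q_*]=0$ and $\log h=\beta\log k+O(k^{-\beta})$. Finally, $D$ is of order $k^{(1-\beta)/8}/\log k$, so $J^22^{-D/8}\log n$ decreases faster than any power of $k$. Proposition 8 gives all three claims. ∎

## 6. Discussion

The lower bounds concern the optimum of the SDR variational problem. They apply equally to the iterative projection algorithm and to any other way of choosing the features. Below we consider other linear models, the opposite comparison, and the scope of the examples.

### 6.1 Factorizations with Signs

Canonical correlation models (Goodman, 1985) and latent semantic indexing (Deerwester et al., 1990) allow factors with negative entries. The distributions of rank at most $k$ include $\mathcal M_k$, so both lower bounds hold against this larger class. Topics can no longer be truncated separately, but a weaker upper bound survives.

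**Proposition 9** *If $m$ is a distribution of rank at most $k$, the conclusion of Proposition 5 holds with $\log d\le C\varepsilon^{-3/2}k^{1/2}$.*

**Proof:** Canonical correlations are at most one. We can therefore write $m(x,y)=m(x)m(y)\,a(x)\cdot b(y)$, where $a,b\in\mathbb R^k$ have mean squared length at most $k$ under the marginals of $m$. Choose strictly positive distributions with $\mu(x)\ge m(x)|a(x)|/(2\sqrt k)$ and $\nu(y)\ge m(y)|b(y)|/(2\sqrt k)$. Then $R=m/(\mu\nu)$ is non-negative, and factors through vectors in $\mathbb R^k$ of length at most $2\sqrt k$.

Among the row vectors choose an $\varepsilon^2/(4\sqrt k)$-net of size at most $(17k/\varepsilon^2)^k$, and do the same for the columns. Replace each vector by its representative. This keeps $R$ non-negative, changes it by at most $\varepsilon^2$, and changes $F=\log(\varepsilon+R)$ by at most $\varepsilon$. Equation 2 thus holds up to factors of $e^\varepsilon$. Now continue from Equation 3, with $W_i=(\varepsilon+R)/\lambda_i$ and $\Lambda_i=74k/\lambda_i$. In this case $\sqrt{\Lambda_i}/\eta_i\le C\varepsilon^{-3/2}k^{1/2}$. ∎

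### 6.2 The Opposite Comparison

No number of topics, independent of the table size, can match even one SDR feature. The uniform distribution on the diagonal of an $n\times n$ table is a limit of distributions proportional to $e^{-t(x-y)^2}$, so $\Delta_1^{\exp}=0$. On the other hand, every $m\in\mathcal M_k$ satisfies

$$\sum_x\sqrt{m(x,x)}\le\sum_z\sqrt{m(z)}\le\sqrt k,$$

and Jensen's inequality gives $\Delta_k^{\rm lin}\ge\log(n/k)$. In this sense SDR is the more general of the two methods, and Theorem 1 gives the worst case cost of using it in place of a mixture.

### 6.3 The Scope of the Examples

The hard tables are large. This is unavoidable, since a table with at most $d+1$ rows has $\Delta_d^{\exp}=0$.

They are also close to topic models rather than equal to them. Each contains a small probability of pairs with many common topics. A mixture tolerates such pairs, because its log-likelihood grows slowly with their overlap. In the exponential model, these pairs penalize the polynomial corrections that would otherwise fit the typical entries. The results are worst case statements, and do not conflict with good performance of SDR on particular document collections.

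## 7. Conclusions and Further Research

For every fixed tolerance below one nat, $\exp(\Theta(k^{1/4}))$ SDR features are necessary and sufficient to match $k$ topics on all tables. The exponent is the product of two square roots: one from truncating the contribution of each topic, and one from approximating the logarithm by polynomials.

Three questions remain. For a fixed tolerance of one nat or more, our bounds place $\log d(k,\varepsilon)$ between $k^{1/8-o(1)}$ and $O(k^{1/4})$, and we do not know whether the exponent changes at one nat. For factorizations with signs and tolerances below one nat, the exponent lies between $1/4$ and $1/2$. Finally, when the data table is exactly a topic model our upper bound applies but our lower bounds do not, and far fewer features may suffice.
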